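\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\begin{document}

\title{Sharp Limits of the Newton Method for 0-1 Loss Optimization under the Second-Order Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Song recently stated that a Newton method for 0-1 loss optimization is locally quadratically convergent under linear independence of the active constraints and the second-order sufficient condition (SOSC). We determine what these hypotheses do imply. For a quadratic objective, the SOSC and unique solvability of the Newton equations give local R-linear convergence, without any constraint qualification. This cannot be improved. On a nonconvex quadratic problem in four variables that satisfies all the hypotheses of Li and Song, the method converges only linearly from almost every nearby initial point, at a rate that can be made arbitrarily close to one. For a nonquadratic objective satisfying the same hypotheses, it can fail to converge from all but an arbitrarily small fraction of the nearby initial points. We also give a necessary and sufficient condition for the quadratic estimate. For the quadratic surface support vector machine, at a nonconstant classifier and with affinely spanning data, this condition is linear independence. Without it, every linear rate occurs, from an open set of initial points, on a linearly separable data set with 46 samples.
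\end{abstract}

\begin{IEEEkeywords}
0-1 loss function, quadratic surface support vector machine, Newton method, second-order sufficient condition, lower bound.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} support vector machine of Cortes and Vapnik \cite{CV} separates samples $x^i\in\R^m$ with labels $y_i\in\{-1,1\}$ by a hyperplane. Dagher \cite{Dagher} replaced the hyperplane by the zero set of a quadratic function $h(x)=\frac12x^TWx+b^Tx+c$ with $W$ symmetric, and Luo et al. \cite{Luo} added a soft margin. Wu, Yang and Ye \cite{Wu} counted the margin violations with the 0-1 loss, defined by $\ell_{0/1}(t)=1$ for $t>0$ and $\ell_{0/1}(t)=0$ otherwise. This gives the model $L_{0/1}$-SQSSVM:
\begin{equation}\label{svm}
\min_{W=W^T,\,b,\,c}\ \frac12\sum_{i=1}^n\|Wx^i+b\|^2+\lambda\sum_{i=1}^n\ell_{0/1}\big(1-y_ih(x^i)\big).
\end{equation}
It is an instance of the problem
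\begin{equation}\label{prim}
\min_X\ f(X)+\lambda\sum_{i=1}^n\ell_{0/1}(F_i(X)),\qquad F_i(X)=1+\langle A_i,X\rangle,
\end{equation}
where $X$ ranges over a Euclidean space and $f$ is twice continuously differentiable but need not be convex.

Zhou, Pan, Xiu and Qi \cite{ZPXQ} designed a Newton method for \eqref{prim}. Each iteration selects a working set through the proximal operator of the loss and solves one regularized linear system. They proved local quadratic convergence when $\nabla^2f$ is Lipschitz continuous and positive definite and the active $A_i$ are linearly independent. Zhang, Xiu and Qi \cite{ZXQ} formulated a second-order sufficient condition (SOSC), which asks for positive curvature only on the critical cone, and used it to prove R-linear convergence of an augmented Lagrangian method. Li and Song \cite{LS} derived the SOSC from second subderivatives and applied the Newton method to \eqref{svm}. Their convergence theorem \cite[Theorem IV.1]{LS} replaces the positive definiteness in \cite{ZPXQ} by the SOSC.

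There is good reason to expect such a theorem, and even to expect that linear independence is unnecessary. The regularization is that of stabilized sequential quadratic programming \cite{Wright}, which converges superlinearly under the SOSC alone \cite{FS}. That method, however, solves an inequality-constrained subproblem, whereas the Newton method makes a single primal-dual active set step \cite{HIK}. Such steps are usually analyzed under a nonsingularity condition on generalized Jacobians \cite{Qi,IS}. Degenerate solutions are treated by changing the algorithm, for example by identifying the active constraints \cite{FFK} or by adding a correction step \cite{DFL}. Active set steps are known to cycle away from a regular solution \cite{BG}, and Newton-type methods are known to slow down at critical multipliers \cite{IS}, where the SOSC fails. Neither fact describes the unmodified method close to a solution that satisfies the SOSC.

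In this paper, we determine its worst-case behavior there. Our contributions are the following.\\
(a) We give an exact condition for the quadratic estimate (Theorem \ref{exact}). For quadratic $f$, we prove local R-linear convergence under the SOSC whenever the Newton equations are uniquely solvable, with neither linear independence nor strict complementarity (Theorem \ref{upper}).\\
(b) We construct two nonconvex problems in $\R^4$ that satisfy linear independence, the SOSC and Lipschitz continuity of the Hessian. On the first, which is quadratic, almost every nearby initial point gives linear convergence at a prescribed rate close to one (Theorem \ref{linear}). On the second, all but a prescribed small fraction of the nearby initial points give no convergence at all (Theorem \ref{diverge}). Hence Theorem \ref{upper} is sharp, and the conclusion of \cite[Theorem IV.1]{LS} does not hold in general for any positive radius.\\
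(c) For \eqref{svm}, at a nonconstant classifier and with affinely spanning data, we confirm quadratic convergence under linear independence and show that this hypothesis cannot be removed. Every linear rate occurs on an open set of initial points, even at a unique global minimizer with a unique multiplier (Theorem \ref{svmlower}).

All statements refer to exact arithmetic. The proofs are collected in the appendix.

\section{Preliminaries}
We write $AX=(\langle A_i,X\rangle)_{i=1}^n$ and $A^Tz=\sum_iz_iA_i$. A subscript $\T$ selects the indices in $\T$, and $\bar\T$ is the complement of $\T$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

The parameters $\lambda,\alpha,\rho,\gamma_{-1}>0$ and $\tau\in(0,1)$ are arbitrary but fixed, and $\theta=\sqrt{2\alpha\lambda}$. For a point $X^*$, put
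$$\T_*=\{i\mid F_i(X^*)=0\},\qquad \Lambda=\{z\ge0\mid \nabla f(X^*)+A^Tz=0,\ z_{\bar\T_*}=0\}.$$
Throughout, a \emph{P-stationary point} is a pair $(X^*,z^*)$ with $z^*\in\Lambda$ such that $\alpha z_i^*<\theta$ and $F_i(X^*)\notin(0,\theta]$ for all $i$. In the terminology of \cite{ZPXQ,LS}, this is P-stationarity with $\alpha<\alpha_*$. We put
$$\T_+=\{i\mid z_i^*>0\},\qquad H=\nabla^2f(X^*),$$
and call a set $\T$ \emph{admissible} if $\T_+\subseteq\T\subseteq\T_*$.

The hypotheses of \cite[Theorem IV.1]{LS} on the problem are the following three.
\begin{assumption}\label{lip}
The Hessian $\nabla^2f$ is Lipschitz continuous near $X^*$.
\end{assumption}
\begin{assumption}\label{licq}
The $A_i$, $i\in\T_*$, are linearly independent.
\end{assumption}
\begin{assumption}[SOSC]\label{sosc}
We have $\langle u,Hu\rangle>0$ for every $u\ne0$ with $A_{\T_+}u=0$ and $A_{\T_*}u\le0$.
\end{assumption}

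The \emph{Newton method} of \cite{ZPXQ,LS} proceeds as follows. At $(X^k,z^k)$, it forms the working set and the residual
\begin{align*}
\T_k&=\{i\mid F_i(X^k)+\alpha z^k_i\in(0,\theta)\}\cup\{i\mid F_i(X^k)=0,\ \alpha z_i^k\in\{0,\theta\}\},\\
\Psi_k&=\big(\nabla f(X^k)+A_{\T_k}^Tz^k_{\T_k},\ F_{\T_k}(X^k),\ z^k_{\bar\T_k}\big).
\end{align*}
It stops if $\Psi_k=0$, and we then regard the sequence as constant from that point on. Otherwise it sets $\gamma_k=\min\{\tau\gamma_{k-1},\rho\|\Psi_k\|\}$ and solves
\begin{equation}\label{newton}
\begin{gathered}
\nabla f(X^k)+\nabla^2f(X^k)(X^{k+1}-X^k)+A^Tz^{k+1}=0,\\
F_{\T_k}(X^{k+1})=\gamma_k(z^{k+1}-z^k)_{\T_k},\qquad z^{k+1}_{\bar\T_k}=0.
\end{gathered}
\end{equation}
A run is \emph{well defined} if each of these systems has a unique solution.

We denote the errors by $u=X-X^*$, $\xi=z-z^*$ and $s=(u,\xi)$. If $s^k$ is small, then $\T_k$ is admissible, $\gamma_k\le\rho\|\Psi_k\|\le C\|s^k\|$, and
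\begin{equation}\label{rule}
F_i(X^k)+\alpha z_i^k>0\ \Longrightarrow\ i\in\T_k\ \Longrightarrow\ F_i(X^k)+\alpha z_i^k\ge0\qquad(i\in\T_*).
\end{equation}
Note also that $\gamma_k\le\tau^k\gamma_0$, so $\sum_k\gamma_k<\infty$.

\section{The convergence conditions}
In this section, we first characterize the quadratic estimate. Then we show what remains of it under the SOSC when $f$ is quadratic.

\subsection{Local quadratic convergence}
For an admissible set $\T$, let
$$K(\T)=\begin{pmatrix}H&A_\T^T\\A_\T&0\end{pmatrix}.$$

\begin{theorem}\label{exact}
Let $(X^*,z^*)$ be a P-stationary point at which Assumption \ref{lip} holds. The following are equivalent.\\
(i) $K(\T)$ is nonsingular for every admissible $\T$.\\
(ii) There is a constant $C$ such that every run starting sufficiently near $(X^*,z^*)$ is well defined and satisfies $\|s^{k+1}\|\le C\|s^k\|^2$ for all $k$.
\end{theorem}

\begin{remark}\label{strong}
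The implication (i)$\Rightarrow$(ii) is the standard argument of \cite{Qi,ZPXQ}. Condition (i) implies Assumption \ref{licq}. Conversely, it follows from Assumption \ref{licq} if $H$ is positive definite on $\ker A_{\T_+}$. Assumptions \ref{licq} and \ref{sosc} make $K(\T_*)$ nonsingular. The proof of \cite[Lemma IV.2]{LS} passes from this to all subsets of $\T_*$ in order to obtain a positive radius of convergence. That step fails in the examples of Section \ref{lower}.
\end{remark}

\subsection{Local linear convergence}
Let $f$ be quadratic. For an admissible working set $\T$, the step \eqref{newton} from $(u,\xi)$ to $(u',\xi')$ reads
\begin{equation}\label{step}
Hu'+A^T\xi'=0,\qquad A_\T u'=\gamma(\xi'-\xi)_\T,\qquad \xi'_{\bar\T}=0.
\end{equation}
The working set $\T_+$ occurs arbitrarily near $(X^*,z^*)$. Hence the method can be well defined on a whole neighborhood only if
\begin{equation}\label{kernel}
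\ker H\cap\ker A_{\T_+}=\{0\}.
\end{equation}
Define the subspace
$$N_\T=\{(v,\zeta)\mid Hv+A^T\zeta=0,\ A_\T v=0,\ \zeta_{\bar\T}=0\},$$
and let $\Pi_\T$ be the orthogonal projector onto the space of its second components. Under \eqref{kernel}, the first component is a linear function $v=V_\T\zeta$ of the second.

That a stabilized step nearly projects the multiplier is familiar from \cite{Wright,IS}. We need a form that allows indefinite curvature.

\begin{lemma}\label{proj}
Suppose that \eqref{kernel} holds. For every admissible $\T$ and all sufficiently small $\gamma>0$, system \eqref{step} has a unique solution, and
\begin{gather}
(u',\xi')=(V_\T\Pi_\T\xi,\ \Pi_\T\xi)+O(\gamma\|\xi\|),\label{expand}\\
\|\xi'\|^2\le\|\xi\|^2-\tfrac12\|\xi'-\xi\|^2.\label{fejer}
\end{gather}
\end{lemma}

\begin{theorem}\label{upper}
Let $f$ be quadratic, and let $(X^*,z^*)$ be a P-stationary point satisfying Assumption \ref{sosc} and \eqref{kernel}. There are $C>0$ and $\vartheta\in(0,1)$ such that every run starting sufficiently near $(X^*,z^*)$ is well defined and, for some $z^\infty\in\Lambda$,
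$$\|X^k-X^*\|+\|z^k-z^\infty\|+\|\Psi_k\|\le C\vartheta^k\|s^0\|\qquad\text{for all }k.$$
\end{theorem}

\section{Lower bounds under the second-order sufficient condition}\label{lower}
Theorem \ref{exact} leaves open the possibility that singular working sets are rare or transient, so that typical runs still converge quadratically. In this section, we show that such sets can instead attract almost every run.

\subsection{Linear convergence from almost every initial point}
Take $X\in\R^4$, $n=4$, $A_i=-e_i$ and $X^*=(1,1,1,1)$, so that $F_i(X)=-u_i$. Fix $0<\mu<\theta/\alpha$. For a large parameter $\beta$, define
\begin{equation}\label{example}
f_\beta(X)=\tfrac12(u_1+u_2+u_3)^2+u_1u_2+\beta u_4(-u_1+u_2+2u_3)-\tfrac12\beta^3u_4^2+\mu u_4.
\end{equation}
Then $(X^*,z^*)$ with $z^*=\mu e_4$ is P-stationary, and Assumptions \ref{lip} and \ref{licq} clearly hold. The cone in Assumption \ref{sosc} is $\{u\mid u_1,u_2,u_3\ge0,\ u_4=0\}$. On this cone,
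$$\langle u,Hu\rangle=(u_1+u_2+u_3)^2+2u_1u_2\ge\|u\|^2,$$
so the SOSC holds as well.

\begin{theorem}\label{linear}
Let $f=f_\beta$ with $\beta$ sufficiently large, and put
$$q=\frac{3\beta^2}{\sqrt{(1+9\beta^2)(1+\beta^2)}}.$$
For Lebesgue almost every $(X^0,z^0)$ in a neighborhood of $(X^*,z^*)$, the run is well defined, never stops, and satisfies
$$\|X^k-X^*\|\asymp\|z^k-z^*\|\asymp\|\Psi_k\|\asymp q^k.$$
\end{theorem}

Since $q\to1$ as $\beta\to\infty$, every rate sufficiently close to one occurs. Reaching $\|\Psi_k\|\le\epsilon$ then takes $\log(1/\epsilon)/\log(1/q)+O(1)$ iterations, against $O(\log\log(1/\epsilon))$ for a quadratically convergent run.

The mechanism is the following. Exactly two admissible sets have a singular $K(\T)$, and alternating between them projects the multiplier error back and forth between two nearly parallel lines. At every other admissible set, the negative curvature in $u_4$ reverses the sign of $\xi_4$, provided that this entry dominates $\xi$. The reversals steer the working set into the singular pair.

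\subsection{Failure of convergence}
The next theorem shows that Theorem \ref{upper} does not extend to objectives with a Lipschitz Hessian, even under linear independence.

\begin{theorem}\label{diverge}
For every $\epsilon_0>0$, there are an instance of \eqref{prim} with $X\in\R^4$ and $n=4$, a P-stationary point satisfying Assumptions \ref{lip}--\ref{sosc} and \eqref{kernel}, and a constant $\kappa>0$ with the following property. In every sufficiently small ball centered at $(X^*,z^*)$, a fraction at least $1-\epsilon_0$ of the initial points, in Lebesgue measure, generate well defined runs that do not converge and satisfy
$$\liminf_{k\to\infty}\|\Psi_k\|\ge\kappa.$$
\end{theorem}

\begin{remark}
Li and Song suggest computing an initial point by a first-order method or a convex relaxation. Theorems \ref{linear} and \ref{diverge} show that closeness of the initial point is not enough by itself. The obstruction lies in the working-set rule. In both examples $K(\T_*)$ is nonsingular, so identifying $\T_*$ as in \cite{FFK} and keeping it fixed restores quadratic convergence.
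\end{remark}

\section{The quadratic surface support vector machine}
In this section, we return to \eqref{svm}. The variable is $X=(W,b,c)$ with $W$ symmetric, which we identify with the polynomial $h$. Thus $f(h)=\frac12\sum_i\|\nabla h(x^i)\|^2$ and $\langle A_i,h\rangle=-y_ih(x^i)$.

\begin{proposition}\label{svmupper}
Suppose that the samples affinely span $\R^m$, and let $(h^*,z^*)$ be a P-stationary point of \eqref{svm} with $h^*$ nonconstant. Then $H$ is positive definite on $\ker A_{\T_+}$. Consequently, the conclusion of Theorem \ref{upper} holds, and the estimate in Theorem \ref{exact}(ii) holds if and only if Assumption \ref{licq} does.
\end{proposition}

For this model, then, the quadratic convergence asserted in \cite{LS} is correct. The optimality conditions of \cite{LS} require only positive linear independence of the active $A_i$. This is automatic, because $\langle A_i,X^*\rangle=-1$ for all $i\in\T_*$. It is therefore natural to ask whether the method stays superlinear without Assumption \ref{licq}, at least when the multiplier is unique. It does not.

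\begin{theorem}\label{svmlower}
For every $q\in(0,1)$, there is a linearly separable, affinely spanning set of $46$ distinct samples in $\R^{16}$ with the following properties.\\
(i) Problem \eqref{svm} has a unique global minimizer $h^*$, which is linear and nonconstant. Its multiplier $z^*$ is unique, and $(h^*,z^*)$ is P-stationary.\\
(ii) There is a nonempty open cone such that every run whose initial error $s^0$ is a sufficiently small element of this cone satisfies
$$\|z^k-z^*\|\asymp\|\Psi_k\|\asymp q^k,\qquad \liminf_{k\to\infty}\|X^k-X^*\|^{1/k}\ge q\min\{q,\tau\}.$$
\end{theorem}

\section{Conclusion}
We have determined the worst-case local behavior of the Newton method for 0-1 loss optimization under the SOSC. For quadratic objectives, it converges linearly whenever it is locally well defined, and it can be that slow from almost every nearby initial point. For objectives with a Lipschitz Hessian, it need not converge. The quadratic estimate holds exactly when every admissible working set gives a nonsingular matrix. For nonconstant classifiers of $L_{0/1}$-SQSSVM on affinely spanning data, this is linear independence of the active constraints, and uniqueness of the multiplier cannot replace it.

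\appendix
We use Hoffman's bound \cite{Hoffman}: for a fixed consistent system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.

\section*{Proof of Theorem \ref{exact}}
Let $s^k$ be small and $\T=\T_k$. Then \eqref{newton} says that $\xi^{k+1}_{\bar\T}=0$ and
\begin{equation}\label{matrixform}
\begin{pmatrix}\nabla^2f(X^k)&A_\T^T\\A_\T&-\gamma_kI\end{pmatrix}
\begin{pmatrix}u^{k+1}\\\xi^{k+1}_\T\end{pmatrix}
=\begin{pmatrix}\nabla^2f(X^k)u^k-\nabla f(X^k)+\nabla f(X^*)\\-\gamma_k\xi^k_\T\end{pmatrix}.
\end{equation}
The matrix is $K(\T)+O(\|s^k\|)$, and the right-hand side is $O(\|s^k\|^2)$. There are finitely many admissible sets, so (i) implies (ii).

Conversely, let $(v,\zeta)\ne0$ lie in the kernel of $K(\T)$ for an admissible $\T$. Take $\xi$ positive on $\T$ and negative on $\bar\T$, and start at $(X^*,z^*+t\xi)$ with small $t>0$. Then $\T_0=\T$. Moreover, $\Psi_0\neq0$: either $\bar\T$ is nonempty, or $\langle A^T\xi,X^*\rangle=-\sum_i\xi_i\ne0$.

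If $\zeta=0$, the matrix in \eqref{matrixform} is singular and the run is not well defined. Otherwise we can choose $\xi$ with $\langle\zeta,\xi_\T\rangle\ne0$. Pairing \eqref{matrixform} with $(v,\zeta)$ gives $\langle\zeta,\xi^1_\T\rangle=t\langle\zeta,\xi_\T\rangle$. Hence $\|s^1\|\ge c_0\|s^0\|$ for all small $t$, and (ii) fails. \hfill$\square$

\section*{Proof of Lemma \ref{proj}}
Consider any solution of \eqref{step}, and put $\Delta=\xi'-\xi$. For $(v,\zeta)\in N_\T$,
$$\gamma\langle\Delta,\zeta\rangle=\langle Au',\zeta\rangle=-\langle u',Hv\rangle=\langle\xi',Av\rangle=0.$$
Thus $\Pi_\T\xi'=\Pi_\T\xi$. The pair $(u',\xi')$ violates the equations of $N_\T$ by at most $\gamma\|\Delta\|$, so it lies within $C\gamma\|\Delta\|$ of some $(v,\zeta)\in N_\T$. Applying $\Pi_\T$ gives $\|\zeta-\Pi_\T\xi\|\le C\gamma\|\Delta\|$. This proves \eqref{expand} with the error $O(\gamma\|\Delta\|)$.

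Next, $\langle\Delta,\xi'\rangle=\langle\Delta,\xi'-\zeta\rangle\le C\gamma\|\Delta\|^2$. Since $\|\xi'\|^2=\|\xi\|^2-\|\Delta\|^2+2\langle\Delta,\xi'\rangle$, we obtain \eqref{fejer} for small $\gamma$. In particular $\|\Delta\|\le\sqrt2\|\xi\|$, which completes the proof of \eqref{expand}. For $\xi=0$, the only solution is zero. The system is square, so it is nonsingular. \hfill$\square$

\section*{Proof of Theorem \ref{upper}}
By Lemma \ref{proj}, there is $C_1\ge1$ such that every step near $(X^*,z^*)$ satisfies $\|\xi'\|\le\|\xi\|$ and $\|u'\|\le C_1\|\xi\|$. By induction, a run with small $s^0$ is well defined and has $\|s^k\|\le C\|s^0\|$ for all $k$. Put $\Delta_k=\|z^{k+1}-z^k\|$.

\emph{Step 1: the residual is bounded by the dual steps.} Let $k\ge1$ and $\Psi_k\neq0$. Two consecutive instances of \eqref{step} give
$$H(u^{k+1}-u^k)=-A^T(z^{k+1}-z^k),\qquad \|A_{\T_+}(u^{k+1}-u^k)\|\le\gamma_k\Delta_k+\gamma_{k-1}\Delta_{k-1}.$$
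By \eqref{kernel}, $\|u^{k+1}-u^k\|\le C(\Delta_k+\Delta_{k-1})$. The residual is the image of the Newton step under a bounded matrix. Hence
\begin{equation}\label{res}
\|\Psi_k\|\le C(\Delta_k+\Delta_{k-1})\qquad(k\ge1).
\end{equation}

\emph{Step 2: an error bound.} For an admissible $\T$, consider the following system in $(u,z)$:
$$Hu+A^T(z-z^*)=0,\quad A_\T u=0,\quad A_{\T_*\setminus\T}u\le0,\quad z_\T\ge0,\quad z_{\bar\T}=0.$$
It is solved by $(0,z^*)$. Every solution has $\langle u,Hu\rangle=-\langle Au,z-z^*\rangle=0$, so $u=0$ by the SOSC, and $z\in\Lambda$. By \eqref{rule}, the pair $(u^k,z^k)$ violates the system for $\T=\T_k$ by $O(\|\Psi_k\|)$. Hoffman's bound gives
\begin{equation}\label{eb}
\|u^k\|+\operatorname{dist}(z^k,\Lambda)\le C\|\Psi_k\|.
\end{equation}

\emph{Step 3: a nearby multiplier without small positive entries.} Fix $k\ge1$ and put $M=2+C_1\|A\|/\alpha$. For $I\subseteq\T_*\setminus\T_+$, the set $\Lambda_I=\{z\in\Lambda\mid z_I=0\}$ contains $z^*$. Let $z^I$ be its point nearest to $z^k$, and let $\delta_I=\|u^k\|+\|z^k-z^I\|$. Since $\delta_I\le2\|s^k\|$, the entries of $z^I$ on $\T_+$ exceed $M\delta_I$ when $s^0$ is small.

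Start with $I=\emptyset$. While some $i$ satisfies $0<z^I_i\le M\delta_I$, add it to $I$. By Hoffman's bound, each addition multiplies $\delta_I$ by at most $1+CM$. After at most $n$ additions, \eqref{eb} shows that we have found $\bar z\in\Lambda$ with
$$\delta:=\|u^k\|+\|z^k-\bar z\|\le C\|\Psi_k\|,\qquad \bar z_i>M\delta\ \text{ whenever }\bar z_i>0.$$

\emph{Step 4: the rate.} Suppose that $\|z^l-\bar z\|\le\delta$ and $\|u^l\|\le C_1\delta$, as is the case for $l=k$. By \eqref{rule} and the choice of $M$, the set $\T_l$ contains the support of $\bar z$. Thus \eqref{step} also holds with $z-\bar z$ in place of $\xi$, and Lemma \ref{proj} gives the same two bounds for $l+1$. Summing \eqref{fejer} and using \eqref{res}, we get
$$S_k:=\sum_{l\ge k}\Delta_l^2\le2\delta^2\le C(S_{k-1}-S_{k+1}).$$
Since $S_{k+1}\le S_k$, it follows that $S_{k+1}\le\frac{C}{1+C}S_{k-1}$. Also $S_0\le2\|\xi^0\|^2$ by \eqref{fejer}. Hence $\Delta_k\le C\vartheta^k\|s^0\|$ for some $\vartheta<1$. The theorem now follows from \eqref{res} and \eqref{eb}. \hfill$\square$

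\section*{Proof of Theorem \ref{linear}}
A hat denotes the first three coordinates of a vector in $\R^4$. We have
$$H=\begin{pmatrix}Q&\beta d\\\beta d^T&-\beta^3\end{pmatrix},\qquad
Q=\begin{pmatrix}1&2&1\\2&1&1\\1&1&1\end{pmatrix},\qquad
d=\begin{pmatrix}-1\\1\\2\end{pmatrix}.$$
Since $\det Q=-1$ and $\T_+=\{4\}$, condition \eqref{kernel} holds. By Theorem \ref{upper}, all nearby runs are well defined and stay nearby. Since $\Lambda=\{z^*\}$, the bound \eqref{eb} gives
\begin{equation}\label{twosided}
c_0\|s^k\|\le\|\Psi_k\|\le C\|s^k\|.
\end{equation}
Call $\D=\bar\T\subseteq\{1,2,3\}$ the \emph{dropped set}. System \eqref{step} becomes
$$Hu'=\xi',\qquad u'_\T=\gamma(\xi-\xi')_\T,\qquad\xi'_\D=0.$$
An index $i\le3$ is dropped at the next iteration if $u_i'-\alpha\xi_i'>0$, and is not dropped if $u_i'-\alpha\xi_i'<0$. The principal submatrix $Q_{\D\D}$ is singular exactly for $\D=\{1,3\}$ and $\D=\{2,3\}$. We call these two sets singular and the other six regular.

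\emph{Step 1: regular sets.} Let $p\in\R^3$ be the vector supported on $\D$ for which $\bar p=Qp+d$ vanishes on $\D$. Table \ref{tab} lists $p-\bar p$. Its entries are nonzero, so for each $i$ exactly one of $p_i,\bar p_i$ is nonzero.

Here $N_\T=\{0\}$. By Lemma \ref{proj}, $\|\xi'\|\le\|\xi\|/\beta$ once $\gamma$ is small in terms of $\beta$. Hence $u'_\T=\gamma(\xi_\T+O(\|\xi\|/\beta))$. Solving $(Hu')_\D=0$ for $u'_\D$ yields
\begin{equation}\label{regular}
\begin{gathered}
\hat u'=\gamma\big(\beta\xi_4p+O(\|\xi\|)\big),\qquad
\hat\xi'=\gamma\big(\beta\xi_4\bar p+O(\|\xi\|)\big),\\
\xi_4'=-\gamma\beta^3\big(\xi_4+O(\|\xi\|/\beta)\big),
\end{gathered}
\end{equation}
with absolute constants.

\emph{Step 2: singular sets.} For $\D=\{j,3\}$, the space $N_\T$ is spanned by $(v_j,w_j)$, where $w_j=Hv_j$ and
$$v_1=\frac{(-1,0,1,0)}{\sqrt{1+9\beta^2}},\quad w_1=\frac{(0,-1,0,3\beta)}{\sqrt{1+9\beta^2}},\quad
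v_2=\frac{(0,-1,1,0)}{\sqrt{1+\beta^2}},\quad w_2=\frac{(-1,0,0,\beta)}{\sqrt{1+\beta^2}}.$$
The $w_j$ are unit vectors with $\langle w_1,w_2\rangle=q$. Lemma \ref{proj} gives
\begin{equation}\label{singular}
(u',\xi')=\langle w_j,\xi\rangle(v_j,w_j)+O(\gamma\|\xi\|),
\end{equation}
with a constant depending on $\beta$.

Take $\beta$ large and then $\gamma$ small. In both cases,
\begin{equation}\label{rankone}
\xi'=\chi\,\big(e_4e_4^T+E_\D(\gamma)\big)\xi,\qquad\|E_\D(\gamma)\|\le1/100,
\end{equation}
where $\chi=-\gamma\beta^3$ for regular sets and $\chi=1$ for singular sets. The entries of $E_\D(\gamma)$, and those of the linear map $\xi\mapsto(u',\xi')$, are rational functions of $\gamma$ that stay bounded as $\gamma\downarrow0$. They are therefore Lipschitz continuous for small $\gamma>0$.

\emph{Step 3: dominant errors.} Call $\xi$ \emph{dominant} if $|\xi_4|>\|\hat\xi\|$. By \eqref{rankone}, if $\xi$ is dominant, then $\xi'$ is dominant and $\xi_4'$ has the sign of $\chi\xi_4$. For large $\beta$ and small $\gamma$, formulas \eqref{regular} and \eqref{singular} also determine the signs of $\hat u'-\alpha\hat\xi'$. They are the signs of $\xi_4(p-\bar p)$ for a regular set, of $\xi_4(-1,1,1)$ for $\{1,3\}$, and of $\xi_4(1,-1,1)$ for $\{2,3\}$. Thus the state $(\D,\operatorname{sign}\xi_4)$ evolves as in Table \ref{tab}.

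\begin{table}[h]
\caption{The next state when the multiplier error is dominant.}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
$\D$&$p-\bar p$&$\xi_4>0$&$\xi_4<0$\\
\hline
$\emptyset$&$(1,-1,-2)$&$(\{1\},-)$&$(\{2,3\},+)$\\
$\{1\}$&$(1,-3,-3)$&$(\{1\},-)$&$(\{2,3\},+)$\\
$\{2\}$&$(3,-1,-1)$&$(\{1\},-)$&$(\{2,3\},+)$\\
$\{3\}$&$(3,1,-2)$&$(\{1,2\},-)$&$(\{3\},+)$\\
$\{1,2\}$&$(-1,1,-2)$&$(\{2\},-)$&$(\{1,3\},+)$\\
$\{1,2,3\}$&$(1,3,-6)$&$(\{1,2\},-)$&$(\{3\},+)$\\
$\{1,3\}$&singular&$(\{2,3\},+)$&$(\{1\},-)$\\
$\{2,3\}$&singular&$(\{1,3\},+)$&$(\{2\},-)$\\
\hline
\end{tabular}
\end{table}

Within three steps, each of the sixteen states reaches the cycle $(\{1,3\},+)\leftrightarrow(\{2,3\},+)$. From the second step on this cycle onward, \eqref{singular} gives
$$\|\xi^{k+1}\|/\|\xi^k\|=q+O(\gamma_{k-1}),\qquad \|u^k\|\asymp\|\xi^k\|.$$
Since $\sum_k\gamma_k<\infty$ and \eqref{twosided} holds, the conclusion of the theorem is true for every run in which some $\xi^k$ is dominant.

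\emph{Step 4: almost every run becomes dominant.} We use a graph transform, as in the usual construction of stable manifolds. From now on $\beta$ is fixed.

A vector $\xi$ is not dominant if and only if $(\ell^T,1)\xi=0$ for some $\ell$ in the closed unit ball of $\R^3$. For $\ell$ in this ball, put
$$g^T=(\ell^T,1)E_\D(\gamma),\qquad G_{\D,\gamma}(\ell)=\hat g/(1+g_4).$$
By \eqref{rankone}, $(\ell^T,1)\xi'=0$ is equivalent to $(G_{\D,\gamma}(\ell)^T,1)\xi=0$. Since $\|E_\D(\gamma)\|\le1/100$, the map $G_{\D,\gamma}$ sends the unit ball into itself and has Lipschitz constant at most $1/16$. It is also Lipschitz continuous in $\gamma$. If $\xi^k$ is not dominant, then
\begin{equation}\label{back}
\xi^0_4=-\big\langle G_{\D_0,\gamma_0}\circ\cdots\circ G_{\D_{k-1},\gamma_{k-1}}(\ell),\ \hat\xi^0\big\rangle
\end{equation}
for some $\ell$ in the unit ball. If $\xi^k=0$, we may take $\ell=0$.

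Consider two initial errors of norm at most $r$ that differ only in $\xi_4^0$ and produce the same sets $\D_0,\dots,\D_{k-1}$. Let $a_j$ be the distance between the two vectors $\xi^j$, and let $b_j$ be the distance between the two numbers $\gamma_j$. For a fixed working set, the residual is a Lipschitz function of the iterate. By \eqref{fejer}, the map $\xi\mapsto\xi'$ has norm at most one. Hence $b_0\le Ca_0$ and, for $j+1<k$,
$$a_{j+1}\le a_j+Crb_j,\qquad b_{j+1}\le b_j+C(a_j+rb_j).$$
For small $r$, this gives $b_{j+1}+Ca_{j+1}\le2(b_j+Ca_j)$, and so $b_j\le2^{j+1}Ca_0$.

If neither run is dominant at time $k$, subtract the two identities \eqref{back}, written with vectors $\ell$ and $\tilde\ell$. We obtain
$$a_0\le r\Big(16^{-k}\|\ell-\tilde\ell\|+C\sum_{j<k}8^{-j}a_0\Big).$$
For small $r$, independently of $k$, it follows that
\begin{equation}\label{thin}
a_0\le16^{-k}\|\ell-\tilde\ell\|.
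\end{equation}

Now fix $(u^0,\hat\xi^0)$. There are at most $8^k$ sequences $\D_0,\dots,\D_{k-1}$. By \eqref{thin}, the values of $\xi_4^0$ that give an infinite run without a dominant error are covered, for every $k$, by $8^k$ intervals of length $2\cdot16^{-k}$. They form a null set. A run that stops at time $k$ has $\xi^k=0$ by \eqref{twosided}. Taking $\ell=\tilde\ell=0$ in \eqref{thin} shows that only countably many values of $\xi_4^0$ give runs that stop. The iterates are Borel functions of the initial point, so Fubini's theorem completes the proof. \hfill$\square$

\section*{Proof of Theorem \ref{diverge}}
We keep the notation of the preceding proof, and fix $\beta$ so large that also $q>\max\{\tau,1/2\}$. For $j\in\{1,2\}$, write $j'=3-j$.

\emph{Step 1: the objective.} Let $\mathcal K_j$ be a closed circular cone about the ray through $v_j$. Take the two cones so thin that they meet only at the origin and have the following two properties. First, the condition $u\in\mathcal K_1\cup\mathcal K_2$ holds on a fraction at most $\epsilon_0$ of any ball centered at $s=0$. Second, if $u\in\mathcal K_j\setminus\{0\}$ is small and $\xi=Hu$, then the dropped set is $\{j',3\}$ and $\langle w_{j'},\xi\rangle\ge c_0\|s\|$.

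Let $\phi_j$ be smooth on $\R^4\setminus\{0\}$, positively homogeneous of degree zero, supported in $\mathcal K_j$, and equal to one near $v_j$. Let $t_1,t_2$ be linear forms with $t_j(v_j)=1$ and $t_j(v_{j'})=0$. Define $g(0)=0$ and
$$g(u)=\sum_{j=1}^2\phi_j(u)\Big(-2t_j^2t_{j'}-\tfrac12t_jt_{j'}^2+\tfrac R2t_j^3t_{j'}\Big)(u),\qquad f(X)=f_\beta(X)+\varepsilon g(u).$$
We shall choose $\varepsilon\in(0,1]$ small, then $R$ large, and finally the initial ball small. The constants below do not depend on these three choices.

For $0<\|u\|\le2\max_j\|v_j\|/R$, the derivatives of $g$ of order $l=1,2,3$ are $O(\|u\|^{3-l})$. Thus $g$ is twice continuously differentiable, its Hessian is Lipschitz near the origin, and its gradient and Hessian vanish there. Assumptions \ref{lip}--\ref{sosc} and \eqref{kernel} therefore still hold. Put $r(u)=\nabla^2g(u)u-\nabla g(u)$. For $c>0$, differentiation gives
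\begin{equation}\label{jets}
\langle v_{j'},\nabla^2g(cv_j)v_{j'}\rangle=-c,\qquad\langle v_{j'},r(cv_j)\rangle=-c^2(2-Rc).
\end{equation}

\emph{Step 2: reaching the cones.} Take a small initial error with $u^0\notin\mathcal K_1\cup\mathcal K_2$ for which the run on $f_\beta$ becomes dominant. These errors fill a fraction at least $1-\epsilon_0$ of each small ball. By \eqref{singular}, there is a first $k_0\ge1$ with $u^{k_0}\in\mathcal K_1\cup\mathcal K_2$. The runs on $f$ and $f_\beta$ have the same iterates up to $s^{k_0}$, and $\xi^{k_0}=Hu^{k_0}\ne0$. We claim that
\begin{equation}\label{gammalower}
\gamma_{k_0}\ge c_0\|s^{k_0}\|.
\end{equation}

Consider first the run on $f_\beta$, and put $\omega_k=\gamma_k/\|s^k\|$. By \eqref{twosided}, for small $s^0$,
$$\omega_0\ge\rho c_0,\qquad\omega_{k+1}\ge\min\{\rho c_0,\ \tau\omega_k\|s^k\|/\|s^{k+1}\|\}.$$
Let $k_1$ be the first index with $\|s^{k_1+1}\|>\tau\|s^{k_1}\|$. It exists because $q>\tau$, and $\omega_k\ge\rho c_0$ for $k\le k_1$. Regular steps shrink the error by a factor $O(\gamma)$, so step $k_1$ is singular. By \eqref{singular}, the error $s^{k_1+1}$ is a multiple of some $(v_j,w_j)$ up to a relative error $O(\gamma_{k_1})$. Hence $\xi^{k_1+1}$ is dominant, and Table \ref{tab} gives $k_0\le k_1+5$. Each step increases $\|s^k\|$ by at most a constant factor, so \eqref{gammalower} holds for $f_\beta$. Passing to $f$ changes $\Psi_{k_0}$ by only $O(\|s^{k_0}\|^2)$, which proves the claim.

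\emph{Step 3: a singular step for $f$.} Let the dropped set be $\D=\{j',3\}$, and write $(v,w)=(v_{j'},w_{j'})$. The Newton equations are
$$(H+\varepsilon\nabla^2g(u))u'-\xi'=\varepsilon r(u),\qquad u'_\T=\gamma(\xi-\xi')_\T,\qquad\xi'_\D=0.$$
Since $\gamma\le C\|s\|$, any solution violates the equations of $N_\T$ by $O(\|s\|(\|s\|+\|s'\|))$. For small $s$, there is therefore a number $c'$ with
\begin{equation}\label{line}
s'=c'(v,w)+O\big(\|s\|(\|s\|+|c'|)\big).
\end{equation}
The vector $v$ is supported on $\D$, and $w=Hv$ is supported on $\T$. Pairing the first Newton equation with $v$ and inserting the other two gives
$$\gamma\langle w,\xi-\xi'\rangle+\varepsilon\langle v,\nabla^2g(u)u'\rangle=\varepsilon\langle v,r(u)\rangle.$$
Together with \eqref{line}, this yields
\begin{equation}\label{scalar}
c'\big(\gamma-\varepsilon\langle v,\nabla^2g(u)v\rangle\big)=\gamma\langle w,\xi\rangle-\varepsilon\langle v,r(u)\rangle+O\big((\gamma+\varepsilon\|s\|)\|s\|(\|s\|+|c'|)\big).
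\end{equation}
Suppose that the coefficient of $c'$ is at least $c_0(\gamma+\varepsilon\|s\|)$. For the homogeneous system, the same calculation gives $s'=c'(v,w)+O(\|s\||c'|)$ and $c'=O(\|s\||c'|)$. Hence the Newton system is nonsingular for small $s$.

At time $k_0$, we use \eqref{gammalower} and $\langle w,\xi\rangle\ge c_0\|s\|$. Fix $\varepsilon$ so small that, at this time,
$$\varepsilon|\langle v,\nabla^2g(u)v\rangle|\le\gamma/2,\qquad \varepsilon|\langle v,r(u)\rangle|\le\gamma\langle w,\xi\rangle/2.$$
The step is then well defined, and $c_0\|s\|\le c'\le C\|s\|$. By \eqref{line}, the iterate at time $k=k_0+1$ has the form
\begin{equation}\label{invariant}
s^k=c_k(v_j,w_j)+O(c_k^2),\qquad0<Rc_k\le3/2,
\end{equation}
for some $j$.

\emph{Step 4: the iterates stay away from the solution.} Assume \eqref{invariant}. For large $R$, the dropped set is $\{j',3\}$. By \eqref{jets}, the coefficient of $c'$ in \eqref{scalar} is $\gamma_k+\varepsilon c_k(1+O(c_k))$, so the step is well defined. Put $\eta_k=Rc_k$ and $\pi_k=\gamma_k/(\gamma_k+\varepsilon c_k)$. Equations \eqref{jets} and \eqref{scalar} give
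\begin{equation}\label{logistic}
\eta_{k+1}=\eta_k\big(\pi_kq+(1-\pi_k)(2-\eta_k)+O(1/R)\big).
\end{equation}
Choose $R$ so large that the last term has absolute value at most
$$\sigma=\min\{(q-\tau)/2,\ (1-q)/2,\ 1/8\}.$$
Then $\eta_{k+1}\ge\eta_k/4$ and $\eta_{k+1}\le\max\{3q/2,1\}+3\sigma/2\le3/2$. Since $\|s^k\|\le2c_k\|(v_j,w_j)\|$ and $c_{k+1}\ge c_k/4$, the error in \eqref{line} is $O(c_{k+1}^2)$, with a constant independent of the one in \eqref{invariant}. Thus \eqref{invariant} holds for all $k>k_0$ with one fixed constant, and $j$ alternates.

By \eqref{logistic}, $\eta_{k+1}\ge\min\{1/8,(q-\sigma)\eta_k\}$. Since $q-\sigma>\tau$ and $\gamma_k\le\tau^k\gamma_0$, we get $\pi_k\to0$. For large $k$, equation \eqref{logistic} therefore gives $\eta_{k+1}\ge\min\{1/8,5\eta_k/4\}$, and eventually $c_k\ge1/(8R)$.

The iterates alternate between the two cones and stay away from their common vertex, so they do not converge. Finally, $\Psi_k$ contains the dropped multiplier $z^k_{j'}=c_k(w_j)_{j'}+O(c_k^2)$, and $(w_j)_{j'}\neq0$. Hence $\|\Psi_k\|\ge c_0/R$ for all large $k$. \hfill$\square$

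\section*{Proof of Proposition \ref{svmupper}}
Pairing $\nabla f(h^*)+A^Tz^*=0$ with $h^*$ gives $\sum_iz_i^*=2f(h^*)$. The gradient of a quadratic polynomial is affine, and the samples span affinely. Hence $\langle h,Hh\rangle=2f(h)$ vanishes only for constant $h$. In particular $f(h^*)>0$, so $\T_+\ne\emptyset$. A constant polynomial in $\ker A_{\T_+}$ is then zero, which proves positive definiteness. This implies Assumption \ref{sosc} and \eqref{kernel}. The remaining assertions follow from Theorems \ref{exact} and \ref{upper} and Remark \ref{strong}. \hfill$\square$

\section*{Proof of Theorem \ref{svmlower}}
We first construct a cycle of three projections. We then realize it by the linear dependencies among the samples, using a Gale transform.

\emph{Step 1: nine linear forms.} Give $\R^6$ the inner product in which the basis vectors $e_0,e_1,e_2,e_0',e_1',e_2'$ have length one and pairwise inner product $q$. Let $t_j,t_j'$ be the coordinates in this basis, with indices modulo $3$. Define
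$$a_j=-t_j,\qquad b_j=-t_j-t_j',\qquad d_j=t_j'-t_{j-1}+5t_{j+1}+2t_{j+1}'.$$
These nine forms span the dual space and satisfy
\begin{equation}\label{positive}
\sum_{j=0}^2(a_j+3b_j+d_j)=0.
\end{equation}
The five forms in $\D_j=\{a_j,b_j,a_{j-1},b_{j-1},d_{j+1}\}$ are independent, and their common kernel is $\R e_{j+1}$. The projection of $e_j$ onto this line is $qe_{j+1}$. Comparing coefficients gives
\begin{equation}\label{identity}
\frac{\langle e_j-qe_{j+1},\cdot\rangle}{1-q}=-(1+q)a_j-qb_j+3qa_{j-1}+qb_{j-1}+qd_{j+1}.
\end{equation}
At $e_{j+1}$, the other four forms take the values
\begin{equation}\label{values}
a_{j+1}=b_{j+1}=d_{j+2}=-1,\qquad d_j=5.
\end{equation}

\emph{Step 2: the data.} Let $\ell_1,\dots,\ell_9$ be the nine forms multiplied by a small $\sigma>0$, and regard $\D_j$ as a subset of $\{1,\dots,9\}$. Put $\ell_{10}=-\sum_{i\le9}\ell_i$. For small $\sigma$, the quadratic form $\|w\|^2-\sum_{i\le10}\ell_i(w)^2$ is positive definite. Write it as $2\sum_{l=1}^6g_l(w)^2$, where the $g_l$ form a basis of the dual space. Let $\ell_{11},\dots,\ell_{22}$ be the forms $\pm g_l$. Then
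\begin{equation}\label{parseval}
\sum_{i=1}^{22}\ell_i=0,\qquad\sum_{i=1}^{22}\ell_i(w)\ell_i=\langle w,\cdot\rangle.
\end{equation}
Thus $Bw=(\ell_i(w))_i$ is an isometry onto a six-dimensional subspace $L\subset\R^{22}$, and $L^\perp$ contains the all-ones vector. Every nonzero vector in $L$ has at least one nonzero entry among the first nine and at least two among the last twelve.

Complete the all-ones vector to a basis of $L^\perp$ by fifteen further columns, and let $p^1,\dots,p^{22}\in\R^{15}$ be the rows of these columns. Then
\begin{equation}\label{gale}
L^\perp=\{(\varphi(p^i))_{i=1}^{22}\mid\varphi\text{ affine on }\R^{15}\}.
\end{equation}
The $p^i$ affinely span $\R^{15}$. They are distinct, because $L$ contains no difference of two coordinate vectors.

Put $\pi_i=0$ for $1\le i\le9$ and $\pi_i=23/13$ for $10\le i\le22$, and let $p^0=\sum_{i=1}^{22}(\pi_i-1)p^i$. Since $\sum_i\pi_i=23$, every affine $\varphi$ satisfies
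\begin{equation}\label{quadrature}
\sum_{i=1}^{22}\pi_i\varphi(p^i)=\sum_{i=0}^{22}\varphi(p^i).
\end{equation}
For a large $\omega>0$, the samples are $(\pm\omega,p^i)$ for $1\le i\le22$, together with $(\pm2\omega,p^0)$. Each is labeled by the sign of its first coordinate. These $46$ samples are distinct and affinely span $\R^{16}$.

\emph{Step 3: the solution.} Let $h^*(x)=x_1/\omega$. The active samples are the $44$ points $(\pm\omega,p^i)$, and $F=-1$ at the other two. Put $z^*_{i,\pm}=\pi_i/\omega^2$ on the active samples and $z^*=0$ elsewhere.

For a quadratic polynomial $h$, let $\varphi(p)=\partial_1h(0,p)$. Then
$$\langle\nabla f(h^*),h\rangle=\frac2\omega\sum_{i=0}^{22}\varphi(p^i),\qquad\langle A^Tz^*,h\rangle=-\frac2\omega\sum_{i=1}^{22}\pi_i\varphi(p^i).$$
Hence $z^*\in\Lambda$ by \eqref{quadrature}. Choose $\omega$ so large that $\alpha z^*_{i,\pm}<\theta$ and $f(h^*)=23/\omega^2<\lambda$. The pair $(h^*,z^*)$ is then P-stationary. By convexity and Proposition \ref{svmupper}, $h^*$ is the unique minimizer of $f$ subject to $F\le0$. Any violated constraint costs $\lambda$, so $h^*$ is the unique global minimizer of \eqref{svm}.

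Let $\zeta=(\zeta^+,\zeta^-)$ be supported on the active samples, and put $\delta=\zeta^+-\zeta^-$. Split $h$ into its odd and even parts in $x_1$. This shows that $A^T\zeta=0$ if and only if $\zeta^++\zeta^-\in L$ and $\sum_i\delta_i\psi(p^i)=0$ for every polynomial $\psi$ of degree at most two.

By \eqref{gale}, the latter condition puts $\delta$ in $L$, together with its entrywise product with any vector of $L^\perp$. The indicator of each pair of indices $\pm g_l$ lies in $L^\perp$. Its product with $\delta$ has at most two nonzero entries and therefore vanishes. So the last twelve entries of $\delta$ vanish, and $\delta=0$. The active dependencies are thus exactly the vectors
$$Jw=(Bw,Bw),\qquad w\in\R^6,$$
extended by zero on the two inactive samples. If $z^*+Jw\ge0$, all nine forms are nonnegative at $w$. By \eqref{positive}, they all vanish there, so $w=0$. This proves (i).

\emph{Step 4: one iteration.} Suppose that the working set $\T$ consists of the active samples other than the pairs indexed by $\D_j$. Suppose also that
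$$\xi=c(Je_j+e),\qquad c>0,\quad\|e\|\le\eta,$$
where $\eta$ is a small constant. We show that the next iterate has the same form, with $j+1$ in place of $j$, when $s$ is small.

An element $(v,\zeta)$ of $N_\T$ has $\langle v,Hv\rangle=0$, so $v=0$ by Proposition \ref{svmupper}. Thus $N_\T=\{0\}\times\R Je_{j+1}$, and Lemma \ref{proj} gives
\begin{equation}\label{rotate}
u'=O(\gamma c),\qquad\xi'=c'\big(Je_{j+1}+O(\gamma)\big),\qquad c'=c\big(q+O(\|e\|)\big).
\end{equation}
By \eqref{values} and \eqref{rule}, the pairs $a_{j+1},b_{j+1},d_{j+2}$ leave the working set, and the pair $d_j$ stays in it.

On $\D_j$ the new multipliers vanish, so we need the signs of the new values of $F$. Consider first the linear system \eqref{step} with $\xi=Je_j$. The map $h(x_1,p)\mapsto-h(-x_1,p)$ preserves $f$ and exchanges the two constraints in each pair. By uniqueness of the solution, the polynomial $u'$ is odd in $x_1$. Both entries of $Au'$ in pair $i$ therefore equal a number $\gamma\Phi_i$, and $\Phi\in L^\perp$ by \eqref{gale}. Equivalently, $\sum_i\Phi_i\ell_i=0$.

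Put $w=qe_{j+1}-e_j$. For $i\notin\D_j$, equations \eqref{step} and \eqref{rotate} give $\Phi_i=\ell_i(w)+O(\gamma)$. Subtracting the second identity in \eqref{parseval} from $\sum_i\Phi_i\ell_i=0$, we obtain
$$\sum_{i\in\D_j}\big(\Phi_i-\ell_i(w)\big)\ell_i=\langle e_j-qe_{j+1},\cdot\rangle+O(\gamma).$$
Let $\nu_i$ be the coefficients on the right of \eqref{identity}. Since the five forms are independent,
$$\Phi_i=(1-q)\nu_i/\sigma+\ell_i(w)+O(\gamma)\qquad(i\in\D_j).$$
As $\ell_i(w)=O(\sigma)$, we can fix $\sigma$ in Step 2 so small that the sum of the first two terms has the sign of $\nu_i$.

For $\xi=c(Je_j+e)$, linearity and Lemma \ref{proj} show that the new values of $F$ in pair $i$ are $\gamma c(\Phi_i+O(\eta))$. They have the sign of $\nu_i$ when $\eta$ and $\gamma$ are small. By \eqref{identity}, the pairs $a_j,b_j$ stay out of the working set, and the pairs $a_{j-1},b_{j-1},d_{j+1}$ return to it. The omitted pairs are now exactly those in $\D_{j+1}$. For small $\gamma$, the relative error $O(\gamma)$ in \eqref{rotate} is at most $\eta$, as required.

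\emph{Step 5: initial points and rates.} The $g_l$ span the dual space, so the first nine entries of a vector in $L^\perp$ can be prescribed freely. By \eqref{gale}, there is a polynomial $\bar u=x_1\varphi(p)$ for which $A\bar u+\alpha Je_0$ is negative on the pairs in $\D_0$ and positive on the other four pairs with $i\le9$. The hypothesis of Step 4 then holds, with $j=0$, for all small $s^0$ in an open cone about $(\bar u,Je_0)$. These runs stay small by Theorem \ref{upper}, so Step 4 applies at every iteration.

By \eqref{rotate}, the successive values of $c$ satisfy $c_{k+1}/c_k=q+O(\gamma_{k-1})$ for $k\ge1$. Hence $\|\xi^k\|\asymp\|s^k\|\asymp q^k$. Since $\Lambda=\{z^*\}$, the bound \eqref{eb} gives $\|\Psi_k\|\asymp q^k$. The rule for $\gamma_k$ then yields $\gamma_k\ge c_0\min\{q,\tau\}^k$, with a constant depending on the run.

At each step, the pair $a_{j+1}$ lies in the working set, and for large $k$ its multipliers change by at least $c_0q^k$. The second equation of \eqref{step} therefore gives $\|u^{k+1}\|\ge c_0\gamma_kq^k$. This proves (ii). \hfill$\square$

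\end{document}
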